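# The bottleneck traveling salesman problem on random cities: Exact algorithms and the cost of asymmetry

Claude

*Autonomous unpublished manuscript*

*Keywords:* Traveling salesman problem; Bottleneck problems; Random geometric graphs; Probabilistic analysis; Complexity; Approximation algorithms

## Abstract

We consider the bottleneck traveling salesman problem on $n$ cities drawn independently from an arbitrary, unknown distribution, which may depend on $n$. For symmetric metrics of bounded doubling dimension, we give an exact algorithm that runs in quasi-polynomial time with high probability. The same holds for an arbitrary instance in such a space after each city is deleted independently with probability $1/\log n$.

For an asymmetric norm on $\mathbb R^d$, with $d$ fixed, under which reversing a move increases its cost by a factor of at most $\beta$, this gives a $\beta$-approximation algorithm. For every norm with $d\ge3$ and asymmetry factor $\beta>1$, we show that achieving a ratio below $\min\{\beta,2\}$ for all distributions is NP-hard under randomized reductions. Thus, for $d\ge3$ and $1\le\beta\le2$, the best ratio achievable in quasi-polynomial time is exactly $\beta$, unless NP has randomized quasi-polynomial time algorithms.

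## 1. Introduction

Let $V$ be a set of cities, with a nonnegative cost $c(x,y)$ for moving from $x$ to $y$. The bottleneck traveling salesman problem (BTSP) is to

$$\text{Minimize}\quad \max\{c(x,y):(x,y)\in H\}\qquad\text{over all tours } H \text{ of } V. \tag{1}$$

Under the triangle inequality, the symmetric BTSP has a 2-approximation algorithm, and no better ratio is possible unless P=NP [22]. Even in the Euclidean plane, ratios below $\sqrt2$ are NP-hard, because Hamiltonicity of grid graphs is NP-complete [13]. For the asymmetric BTSP, An et al. [1] obtained the ratio $O(\log n/\log\log n)$ using thin trees, for which a stronger construction was recently announced [20].

Computational experience is much more favorable. LaRusic et al. [17] solved most symmetric benchmark instances to optimality. LaRusic and Punnen [16] set out to compare the practical difficulty of the asymmetric and symmetric problems. They found simple lower bounds to be tight on most asymmetric instances, but their heuristic performed poorly on random points with direction-dependent costs.

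Known explanations of such behavior concern specific distributions. For uniform points in a square or cube with a symmetric $\ell_p$ norm, the optimum is with high probability the biconnectivity bound [4,19]; see also [8]. Independent, identically distributed arc costs are covered by Frieze [10].

In this paper we ask what follows from the independence of the cities alone. We use two models.

- **Model I.** The cities are $n$ independent samples from an arbitrary Borel probability measure. Samples at the same location count as different cities.
- **Model II.** An arbitrary list of $n$ points is given. Point $i$ is kept independently with probability $p_i\le1-1/\log n$.

The algorithm sees only the resulting cost matrix. Independence does not help for the ordinary TSP. Polynomially many samples from a hard instance contain all its points with high probability, and duplicates do not change the optimal length.

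The BTSP behaves differently. For symmetric metrics of bounded doubling dimension, we solve it *exactly*, in time $\exp((\log n)^{O(1)})$ with high probability, in both models (Theorem 9). In contrast, worst-case Hamiltonicity of unit ball graphs in $\mathbb R^d$ requires time $2^{\Omega(n^{1-1/d})}$ under the Exponential Time Hypothesis [7].

We then show that symmetry is essential. For a fixed norm on $\mathbb R^d$ with asymmetry factor $\beta$, the ratio $\beta$ is achievable in the same time (Corollary 10). If $d\ge3$ and $\beta>1$, every ratio below $\min\{\beta,2\}$ is NP-hard in Model I under randomized reductions (Theorem 12). To the best of our knowledge, neither the distribution-free algorithm nor this separation was known.

Several ingredients come from earlier work. Our algorithm branches on the two tour edges at a vertex, as in the bound-strengthening scheme of [16]. Clique partitions and the exchange step in Lemma 3 are used in [7,14]. Obtaining a spanning Eulerian subgraph from two spanning trees is due to Jaeger [15]; see also Catlin [6]. Random contraction with exponential clocks is analyzed for a different purpose in [12]. The concentration of discrete extremes used in Section 4 is a classical phenomenon [2]. The asymmetry factor appears as a parameter for the TSP in [5].

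The paper is organized as follows. Section 2 gives an exact algorithm whose running time depends on the number of disjoint sets with few neighbors. Section 3 bounds this number for random instances. Section 4 treats asymmetric costs, and Section 5 contains concluding remarks.

All logarithms are natural. A metric space $(X,c)$ has *doubling constant* $\sigma$ if every ball is covered by $\sigma$ balls of half its radius. Every symmetric norm on $\mathbb R^d$ has doubling constant at most $5^d$. The *threshold graph* $G_r=G_r(V)$ joins cities at distance at most $r$. For a vertex set $P$, $N(P)$ denotes the set of vertices outside $P$ with a neighbor in $P$. Instances with fewer than three cities are trivial and are ignored.

## 2. An exact algorithm for threshold graphs

A *$\Delta$-partition* of a graph is a partition of its vertices into cliques, called *cells*, such that each cell has edges to at most $\Delta$ other cells.

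**Lemma 1.** *Let $(X,c)$ have doubling constant $\sigma$, and let $r>0$ and $\Delta=\sigma^3$. The graph $G_r(X)$ has a $\Delta$-partition into countably many Borel sets. For finite $V$, a $\Delta$-partition of $G_r(V)$ can be computed in polynomial time.*

**Proof.** Choose a maximal set of centers at pairwise distance greater than $r/2$. It is countable by the doubling property. Assign each point to the first center within distance $r/2$.

The cells are cliques, and adjacent cells have centers within distance $2r$. A ball of radius $2r$ is covered by $\sigma^3$ balls of radius $r/4$, each containing at most one center. The same construction applies to $V$. □

The *fragility* $\varphi_M(G)$ is the largest number of pairwise disjoint nonempty vertex sets $P$ with $|N(P)|\le M$. It is at least 1, and adding edges cannot increase it.

**Theorem 2.** *For every $\Delta\ge1$ there are a constant $M$ and an algorithm with the following property. Given a graph $G$ on $n$ vertices and a $\Delta$-partition, it finds a Hamiltonian cycle, or decides that none exists, in time $n^{O(\varphi_M(G))}$.*

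The rest of this section proves Theorem 2, with the constants

$$\Delta_1=(\Delta+1)^3,\quad K=2^{6\Delta_1+1},\quad L=12K(\Delta_1+1),\quad M=(\Delta+1)(2\Delta L+2\Delta_1).$$

### 2.1. Removing small cells

Dissolve every cell that has at most $L$ vertices, all of degree greater than $M$. Each vertex of such a cell has more than $2\Delta L+2\Delta_1$ neighbors in some adjacent cell. Make it a *guest* of that cell, which is too large to be dissolved.

An undissolved cell together with its guests is a *cluster*. Let $G^+$ be obtained from $G$ by making each cluster a clique.

Adjacent clusters come from cells at distance at most three in the adjacency graph of the cells. Hence the clusters form a $\Delta_1$-partition of $G^+$. Moreover,

$$\text{a cluster with at most } L \text{ vertices contains a vertex of degree at most } M \text{ in } G. \tag{2}$$

**Lemma 3.** *A Hamiltonian cycle of $G^+$ can be converted into one of $G$ in polynomial time.*

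**Proof.** Orient the cycle. If three of its edges join clusters $A$ and $B$, then two of them have the same direction, say $(a_1,b_1)$ and $(a_2,b_2)$. Replace them by $a_1a_2$ and $b_1b_2$, reversing the segment between them. This reduces the number of edges between clusters.

After repeating this step, the cycle meets each cluster in at most $\Delta_1$ paths. If there is only one cluster, we use a single path whose ends are two vertices of its cell.

Consider a cell $A$ with guests. It has at most $\Delta L$ guests, and at least one path of its cluster has two different ends. Give each guest two private neighbors in $A$ that are not ends of paths. This is possible because each guest has more than $2\Delta L+2\Delta_1$ neighbors in $A$.

Keep the one-vertex paths. In every other path, attach each end that is a guest to one of its private neighbors, and join the two resulting ends inside the clique $A$. Each remaining guest forms a three-vertex segment with its private neighbors. Insert these segments and the unused vertices of $A$ into one of the paths with different ends.

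The new paths lie in $G$, cover the cluster, and have the same pairs of ends as before. □

### 2.2. The search procedure

We now work in $G^+$. A *state* consists of an edge set $F$ of maximum degree at most two and a partition $\Pi$ of the clusters into *parts*. Let $U$ be the set of vertices covered by $F$.

A vertex outside $U$ is *free*, and a vertex of $F$-degree one is a *port*. A cluster or part is *live* if it contains a free vertex or a port. An edge is *open* if one end is free and the other is free or a port. We maintain the invariant

$$\text{no open edge joins different parts.} \tag{3}$$

For every two clusters in the same part, choose a maximal matching of open edges between them. These edges are called *links*. They define a multigraph on the live clusters of each part. Each vertex belongs to at most $\Delta_1$ links.

By the theorem of Tutte and Nash-Williams, a multigraph either has $K$ edge-disjoint spanning trees or has a partition into $s\ge2$ classes with fewer than $K(s-1)$ crossing edges. One of these objects can be found in polynomial time [23].

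**Algorithm Search$(F,\Pi)$:**

- **Step 1:** If $F$ contains a cycle, return it if it is Hamiltonian, and otherwise abandon the state.
- **Step 2:** If the link multigraph of every live part has $K$ edge-disjoint spanning trees, go to Step 5.
- **Step 3:** Choose a part for which this fails. Split its live clusters into $s\ge2$ classes with fewer than $K(s-1)$ crossing links, and put its other clusters into any of these classes. Let $\Pi'$ be the new partition and $Z$ the set of ends of the crossing links.
- **Step 4:** In all possible ways, add edges incident with $Z$ until each vertex of $Z$ has degree two, and then add any matching of ports. Call Search$(F',\Pi')$ for each resulting $F'$ of maximum degree at most two. Return a tour if one of these calls does, and otherwise abandon the state.
- **Step 5:** Form a multigraph $\Gamma$ on the live parts, with one edge for each path of $F$, joining the parts that contain its ends. If $\Gamma$ is connected and all its degrees are even, return the tour of Lemma 5. Otherwise abandon the state.

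We start with $F=\emptyset$ and a single part. In Step 3, maximality of the matchings ensures that $Z$ covers all open edges between the classes. Enlarging $F$ never creates an open edge. Hence (3) is preserved.

**Lemma 4.** *Suppose that a multigraph has $2k$ edge-disjoint spanning trees, and that disjoint pairs of its edges are specified. In polynomial time one can find $k$ edge-disjoint spanning trees that together use at most one edge of each pair.*

**Proof.** Consider the union of $k$ copies of the graphic matroid, and the partition matroid that allows one edge from each pair. Give the value $1/2$ to every edge of the $2k$ trees. This vector is the average of two bases of the first matroid and lies in the independence polytope of the second. By Edmonds' theorem, the intersection of two matroid polytopes is integral [23]. Matroid intersection therefore finds a base of the first matroid that is independent in the second. □

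**Lemma 5.** *If the test in Step 5 succeeds, a Hamiltonian cycle of $G^+$ can be constructed in polynomial time.*

**Proof.** We maintain vertex-disjoint paths, each with at least one edge, that contain $F$. We replace the parts of $\Gamma$ by their live clusters, one part at a time. The multigraph represented by the paths will remain connected and even.

Let $Q$ be the next part. An Euler tour of the current multigraph breaks at $Q$ into trails from $Q$ to $Q$. Call the two ports at the ends of such a trail *partners*.

Two links of $Q$ *conflict* if they share a vertex, or if an end of one is the partner of an end of the other. A link contains at most one port, so it has fewer than $3\Delta_1$ conflicts. The conflicting pairs can therefore be divided greedily into $6\Delta_1$ families of disjoint pairs. Apply Lemma 4 to each family in turn, discarding the unused links each time. We obtain edge-disjoint spanning trees $T_1,T_2$ on the live clusters of $Q$ with no conflict among their links.

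To *use* a link means to add it to our paths. If both its ends are free, this creates a new path. Otherwise it moves the end of an existing path to another cluster. In both cases it changes the parity of the degrees of exactly its two clusters.

We first connect the clusters by means of $T_2$. Use all its links with two free ends, and process the others one at a time. Suppose that such a link joins a port in cluster $A$ to a free vertex in cluster $B$, and that the partner of the port is in cluster $C$. The corresponding trail joins $C$ to $B$ if we use the link, and $C$ to $A$ if we do not. One of these choices reconnects the current tree after its edge $AB$ is removed. Make that choice, and replace $AB$ in the tree by the trail.

Since there are no conflicts, no other link of $T_1\cup T_2$ affects this trail. At the end, all live clusters of $Q$ are connected to each other.

The number of these clusters with odd degree is even. Hence some subset of $T_1$ has exactly them as its odd-degree nodes. Use the links of this subset. All degrees are now even, and the connections supplied by $T_2$ are intact. Every node outside $Q$ lies on a trail ending in a cluster of $Q$, so the multigraph is still connected.

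After all parts are processed, we have a connected even multigraph on the live clusters. If it has no edges, then $F=\emptyset$ and $G^+$ is a single clique. Otherwise, follow an Euler tour. At each visit to a cluster, join the two distinct path ends inside that clique. At one visit to each cluster, also collect its vertices that lie on no path. Vertices of clusters that are not live already lie on the paths. The result is a Hamiltonian cycle. □

### 2.3. Analysis of the algorithm

**Proof of Theorem 2.** By Lemmas 3 and 5, any tour returned yields a Hamiltonian cycle of $G$.

Conversely, let $H$ be a Hamiltonian cycle of $G$. Call a state *faithful* if $F$ consists of all edges of $H$ with both ends in $U$. The initial state is faithful, and Step 4 produces a faithful child from every faithful state.

In a faithful state, every edge of $H\setminus F$ is open and so, by (3), lies inside a part. If such a state stops in Step 1, then $F=H$. If it reaches Step 5, then $H$ induces an Euler tour of $\Gamma$ through all live parts, and the test succeeds. Thus the algorithm is correct.

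For the running time, consider any state with $t$ parts. A split into $s$ classes adds fewer than $6K(s-1)$ vertices to $U$. Hence

$$|F|\le|U|\le6Kt.$$

For a part $Q$, viewed as a vertex set, let $u(Q)=|U\cap(Q\cup N_{G^+}(Q))|$. Each vertex of $U$ is counted for at most $\Delta_1+1$ parts, so $\sum_Q u(Q)\le Lt/2$. At least $t/2$ parts therefore have $u(Q)\le L$.

Let $Q$ be such a part. If $Q\setminus U$ is nonempty, then (3) shows that all its neighbors are in $U$, so it has at most $L\le M$ neighbors. Otherwise $|Q|\le L$, and (2) gives a vertex of $Q$ with degree at most $M$ in $G$. In either case, $Q$ contains a nonempty set with at most $M$ neighbors in $G$.

It follows that $t\le2\varphi_M(G)$. Every branch of the search thus has $O(\varphi_M(G))$ steps and selects $O(\varphi_M(G))$ edges in total. There are $n^{O(\varphi_M(G))}$ states, and the theorem follows. □

## 3. Analysis of random instances

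We now show that a connected random threshold graph has polylogarithmic fragility with high probability. If the fragility were large, a slight random thinning would create many components. On the other hand, undoing a slight thinning is very unlikely to reduce a large number of components by more than a constant factor.

### 3.1. A merging process

We need a standard tail bound; see also [11].

**Lemma 6.** *Let $Y$ be a sum of indicators, each a function of some of a collection of independent variables. If each variable is used by at most $D$ indicators, then*

$$\Pr(Y\le \mathbb EY/2)\le\exp(-\mathbb EY/(8D)).$$

**Proof.** For nonnegative functions $f_j$ with this dependence structure, Finner's inequality [9] states that $\mathbb E\prod f_j\le\prod(\mathbb Ef_j^D)^{1/D}$. It gives

$$\mathbb Ee^{-Y/D}\le\exp\big(-(1-e^{-1})\mathbb EY/D\big).$$

Apply Markov's inequality and use $1-e^{-1}-1/2>1/8$. □

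**Lemma 7.** *On a set of at most $N$ vertices, where $N\ge3$, let hyperedges of size at most $D$ arrive at independent exponential times with arbitrary rates. Let $\kappa(t)$ be the number of components at time $t$. If $0<\eta\le e^{-1}(\log N)^{-2D}$ and $k$ is a positive integer, then*

$$\Pr\big(\kappa(1)\le k\ \text{ and }\ \kappa(1-\eta)>6k\big)\le2e^{-k/(4D)}.$$

**Proof.** We may assume that $N>6k$. For a current component $C$, let $w(C)$ be the total rate of the hyperedges meeting both $C$ and its complement. Define

$$\Phi(t)=\sum_C e^{-(1-t)w(C)}.$$

This is the conditional expected number of current components that remain unchanged until time 1. Let $\tau$ be the first time at which $\Phi\ge2k$, or $\infty$ if there is none.

Each hyperedge affects at most $D$ components. By the strong Markov property and Lemma 6,

$$\Pr(\tau\le1-\eta,\ \kappa(1)\le k)\le e^{-k/(4D)}. \tag{4}$$

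Before time $\tau$, Jensen's inequality gives

$$\sum_Cw(C)\ge\frac{\kappa\log(\kappa/2k)}{1-t}.$$

Merges occur at a rate of at least $1/D$ times this sum. On the time scale $s=-\log(1-t)$, the merge rate at $\kappa=j$ is therefore at least

$$a_j=\frac{j\log(j/2k)}{D}.$$

Let $T$ be the time spent, on this scale, before $\tau$ with $\kappa>6k$. Whatever the past, the time spent at the value $j$ before $\tau$ is stochastically at most an exponential variable of rate $a_j$. Comparison with an integral gives

$$\sum_{j=6k+1}^N a_j^{-1}\le D\log\log N.$$

Put $\theta=3k/D$, so that $\theta\le a_j/2$ for all these $j$. Then

$$\mathbb Ee^{\theta T}\le\prod_j(1-\theta/a_j)^{-1}\le\exp(2\theta D\log\log N).$$

If $\tau>1-\eta$ and $\kappa(1-\eta)>6k$, then $T\ge\log(1/\eta)\ge1+2D\log\log N$. This has probability at most $e^{-\theta}$. Adding (4) proves the lemma. □

### 3.2. Fragility at a fixed threshold

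Put $\ell=\log n$, and assume that $n$ is large. Throughout the rest of this section, constants depend only on $\sigma$.

We treat both models by means of a Poisson process with intensity measure $\Lambda$. Let $V$ be the set of its distinct points, which we continue to call cities.

- For Model I with measure $\mu$, take $\Lambda=n\mu\times\text{Lebesgue}$ on $X\times[0,1]$. Costs ignore the second coordinate. Conditioning on $|V|=n$ gives Model I.
- For Model II, give the labeled point $i$ the mass $-\log(1-p_i)$. Then $V$ has exactly the required law.

In both cases, the total mass is at most $n\log\ell$ and every atom has mass at most $\log\ell$.

**Lemma 8.** *There is a constant $a$ such that, for every fixed $r>0$,*

$$\Pr\big(G_r(V)\text{ has at most }2\Delta+2\text{ components and }\varphi_M(G_r(V))\ge\ell^{a}\big)\le e^{-\Omega(\ell^3)}.$$

**Proof.** Fix the partition of the whole space given by Lemma 1. Color its cells with $\Delta+1$ colors so that adjacent cells have different colors. Write $\lambda_A=\Lambda(A)$, and put $\eta=\ell^{-2\Delta-4}$.

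*The thinning.* Give the Poisson points independent uniform arrival times in $[0,1]$. The first point in a nonempty cell is its *anchor*. We delete points in two phases, each processing the colors in order.

In Phase 1, delete each point other than an anchor independently with probability $\eta$.

Let $q_A$ be the probability that $A$ has exactly one point after Phase 1, given that it has at most one. Put $w_A=-\log(1-q_A)$. In Phase 2, if $A$ has exactly one point, delete it with probability

$$d_A=\frac{e^{\eta w_A}-1}{e^{w_A}-1}.$$

We have $\eta e^{-w_A}\le d_A\le\eta$ and

$$e^{w_A}=1+\sum_{j\ge1}\frac{\lambda_A^j\eta^{j-1}}{j!}\le1+\lambda_Ae^{\eta\lambda_A}.$$

Consequently,

$$d_A\ge\eta/(4\ell^4)\qquad\text{whenever }0<\lambda_A\le\ell^4. \tag{5}$$

*The thinning creates few components.* Consider the Phase 1 step for one color. Condition on the anchors of that color, including their arrival times, and on the current points of all other colors. The components formed by these fixed points are the vertices of a hypergraph.

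The remaining points of the chosen color form a Poisson process on its nonempty cells. Give them new independent uniform times, and delete those later than $1-\eta$. Each such point joins at most $\Delta+1$ fixed components, one of which contains its anchor. Two of these points are adjacent only if they share a cell, and then they are already connected through its anchor. The numbers of components before and after the step are therefore $\kappa(1)$ and $\kappa(1-\eta)$ in Lemma 7.

For a Phase 2 step, condition on the current points of the other colors. Also condition on which cells of the chosen color have at least two points, and on their contents. Again take the components of the fixed points as vertices.

Each remaining cell $A$ of this color can be generated by choosing a candidate point and an independent exponential time of rate $w_A$. The point is present before the step if this time is at most 1, and after the step if it is at most $1-\eta$. This gives exactly the probabilities $q_A$ and $d_A$.

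Condition on the candidate points as well. They are pairwise nonadjacent. Each either is isolated or acts as a hyperedge on at most $\Delta$ fixed components. Deletion cannot increase the number of isolated candidates.

Except with probability $e^{-n}$, there are at most $n^2$ Poisson points. Apply Lemma 7 with $N=n^2$ and $D=\Delta+1$. Outside this exception, the probability that a given step takes the number of components from at most $k$ to more than $7k$ is at most $2e^{-k/(4D)}$. There are $2\Delta+2$ steps. With $k^*=7^{2\Delta+2}\lceil\ell^3\rceil$, we obtain

$$\Pr(\text{at most }2\Delta+2\text{ components initially, and more than }k^*\text{ finally})\le e^{-\Omega(\ell^3)}. \tag{6}$$

*Large fragility creates many components.* A cell of mass greater than $\ell^4$ can be divided into $M+1$ sets of mass at least $\ell^3$. There are at most $n$ such cells. Thus, except with probability $e^{-\Omega(\ell^3)}$, each contains more than $M$ cities.

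Condition on a set $V$ with this property. Suppose that $P_1,\dots,P_k$ are disjoint nonempty sets with $|N(P_i)|\le M$. Choose a cell $A_i$ meeting $P_i$. All its cities lie in $P_i\cup N(P_i)$.

Let $E_i$ be the event that all points at the cities of $N(P_i)$ are deleted and the anchor of $A_i$ survives. On this event, $P_i$ contains a component of the final graph. The following conditions imply $E_i$, and each stated probability is conditional on the preceding conditions.

1. Each city of $N(P_i)$ carries only one Poisson point. This has probability at least $\ell^{-M}$, because $z/(e^z-1)\ge e^{-z}\ge1/\ell$ for an atom of mass $z$.
2. In every cell that meets $N(P_i)$ and also has a city outside $N(P_i)$, the anchor is outside $N(P_i)$. This has probability at least $(M+1)^{-M}$.
3. Phase 1 deletes all points of $N(P_i)$ that are not anchors. This has probability at least $\eta^M$.
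4. Phase 2 deletes all anchors in $N(P_i)$ and spares the anchor of $A_i$. The former are now alone in cells that originally had at most $M$ cities. By (5), the probability is at least $\frac12(\eta/4\ell^4)^M$.

Hence $\Pr(E_i\mid V)\ge\ell^{-O(1)}$.

Given $V$, different cells are independent, and $E_i$ depends only on $A_i$ and the cells meeting $N(P_i)$. At most $M+1$ of the sets $P_j$ meet any one cell, since the cell is a clique. Each cell therefore affects at most $(\Delta+1)(M+1)$ events.

If $k\ge\ell^a$ and $a$ is large enough, Lemma 6 shows that more than $k^*$ of the events occur with conditional probability at least $1/2$. They give distinct components. Comparing with (6) proves the lemma. □

### 3.3. The symmetric BTSP

**Theorem 9.** *For every $\sigma$ there is a deterministic algorithm that solves the symmetric BTSP exactly in every metric space with doubling constant $\sigma$. In Models I and II, for all sufficiently large $n$, its running time is $\exp((\log n)^{O(1)})$ with probability at least $1-n^{-\log n}$. All constants depend only on $\sigma$.*

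**Proof.** Let $r_0$ be the least threshold at which $G_r(V)$ is connected. If $r_0=0$, every tour is optimal. Otherwise, apply Lemma 1 and Theorem 2 to the costs $r\ge r_0$ in increasing order, and return the first tour found. This tour is optimal. Since fragility is nonincreasing in $r$, the running time is $n^{O(\varphi_M(G_{r_0}))}$.

The threshold $r_0$ is random, but it is the distance between two Poisson points. For $r=c(x,y)>0$, let $B(x,y)$ be the event that $G_r(V\cup\{x,y\})$ is connected and has fragility at least $\ell^a+2$. The Mecke formula for pairs of Poisson points [18] gives

$$\Pr\big(r_0>0,\ \varphi_M(G_{r_0})\ge\ell^a+2\big)\le\iint_{c(x,y)>0}\Pr(B(x,y))\,d\Lambda(x)\,d\Lambda(y).$$

Deleting at most two vertices from this connected graph leaves at most $2\Delta+2$ components, because the neighbors of each vertex lie in $\Delta+1$ cliques. It reduces the fragility by at most two. By Lemma 8, the integrand is therefore $e^{-\Omega(\ell^3)}$, uniformly in $x$ and $y$.

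Integration costs a polynomial factor. In Model I, conditioning on $|V|=n$ costs another factor $O(\sqrt n)$. The failure probability remains $e^{-\Omega(\ell^3)}\le n^{-\log n}$. □

## 4. The asymmetric BTSP

An *asymmetric norm* on $\mathbb R^d$ is a subadditive, positively homogeneous function $c$ that is positive on nonzero vectors. The cost of moving from $x$ to $y$ is $c(y-x)$. Its *asymmetry factor* is

$$\beta=\max_{u\ne0}\frac{c(-u)}{c(u)}.$$

We regard the norm as fixed and assume that it can be evaluated in polynomial time on rational vectors.

**Corollary 10.** *The BTSP under an asymmetric norm has a $\beta$-approximation algorithm with the running time guarantee of Theorem 9 in Models I and II.*

**Proof.** The function $c^+(u)=\max\{c(u),c(-u)\}$ is a symmetric norm with $c\le c^+\le\beta c$. Return an optimal tour for $c^+$. □

We show that this simple reduction is best possible when $d\ge3$ and $\beta\le2$.

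### 4.1. Obtaining nearly exact capacities

The number of samples at a single location fluctuates too much to encode an exact capacity. A long sequence of locations can be traversed only as often as its least occupied location allows, and this minimum is much more concentrated.

**Lemma 11.** *For every $\varepsilon>0$ there is an integer $C$ with the following property. Let $b=\lceil\log m\rceil$ and $\lambda=Cb$. One can compute in time $m^{O(1)}$ an integer $h=m^{O(1)}$ such that the minimum $B$ of $h$ independent Poisson variables of mean $\lambda$ satisfies*

$$\Pr(B\notin[1,2b])=o(1/m),\qquad \mathbb E\min\{|B-b|,b\}\le\varepsilon.$$

**Proof.** Take $C\ge25$, and let $\pi_j$ be the probability that one such variable is at most $j$. Comparing consecutive terms gives $\pi_{j-1}\le(j/\lambda)\pi_j$.

Choose $h$ with $\sqrt C\le h\pi_b\le2\sqrt C$. Since $\pi_b\ge e^{-\lambda}$, we have $h=m^{O(1)}$. For $0\le j\le b$,

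$$\Pr(B\le b-j)\le2\sqrt C\,C^{-j},\qquad \Pr(B>b+j)\le e^{-h\pi_{b+j}}\le e^{-2^j\sqrt C}.$$

Taking $j=b$ proves the first assertion. Summing these bounds shows that the expectation is at most $2\sqrt C/(C-1)+2e^{-\sqrt C}$, which is at most $\varepsilon$ for large $C$. □

### 4.2. Hardness of approximation

**Theorem 12.** *Fix an asymmetric norm on $\mathbb R^d$ with $d\ge3$ and $\beta>1$, and let $1\le\rho<\min\{\beta,2\}$. Suppose that, for all $n$ and all finitely supported distributions in Model I, an algorithm returns a $\rho$-approximate tour within time $T(n)$ with probability at least $3/4$. If $T$ is polynomial, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If $T$ is quasi-polynomial, then NP has bounded-error randomized quasi-polynomial time algorithms.*

**Proof.** We use the following consequence of [3,21]. There is $\gamma>0$ such that it is NP-hard to distinguish Hamiltonian graphs on $m$ vertices from graphs whose vertices cannot be partitioned into fewer than $\gamma m$ paths. Indeed, the hardness of the TSP with costs 1 and 2 gives a gap between at most $p$ paths and at least $p+\Omega(m)$ paths, and one adds $p$ universal vertices.

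Let $J$ be such a graph. Take $b,\lambda,h$ from Lemma 11 with $\varepsilon=\gamma/40$.

*The network.* We first describe a network of nodes and directed connections. Some connections, called *tubes*, contain a sequence of sites, all of which must be used on every passage.

For each vertex $v$ of $J$, create nodes $I_v$ and $O_v$, and a tube with $h$ sites from $I_v$ to $O_v$. Create also $b-1$ *return nodes*, each with a connection from $O_v$ and a connection to $I_v$. For each edge $vw$ of $J$, add the *graph connections* $O_v\to I_w$ and $O_w\to I_v$.

Finally, add nodes $S$ and $S'$, connections $I_v\to S$ and $S'\to O_v$ for all $v$, and a *shared tube* with one site from $S$ to $S'$.

*The embedding.* Choose a rational vector $u$ with $c(-u)>\rho c(u)$, and scale $c$ so that $c(u)=1$. We use coordinates in a three-dimensional subspace, with a rational basis whose first vector is $u$. Choose an integer $R\ge h+1$ such that every vector with a coordinate of absolute value at least $R$ has cost greater than $\rho$.

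Number the nodes $1,\dots,p$ and the connections $1,\dots,q$. With coordinates measured in units of $R$, assign to node $i$ the segment from $(i,1,0)$ to $(i,q,0)$. For connection $j$, from node $i$ to node $i'$, draw the polygonal line through

$$(i,j,0),\ (i,j,1),\ (p+3,j,1),\ (p+3,j,-1),\ (i',j,-1),\ (i',j,0).$$

Suppose that this connection has $s$ sites, where $s\in\{0,1,h\}$. On its top segment, remove the open interval that begins at $(p+1,j,1)$ and has displacement $(s+1)u$. Place the $s$ sites in this gap at spacing $u$. The part of the line before the gap belongs to node $i$, and the part after it belongs to node $i'$.

Subdivide all segments belonging to nodes by further sites, at a constant spacing so small that consecutive sites have cost at most 1 in both directions. The total number of sites is polynomial in $m$.

Two sites that do not belong to the same node differ by at least $R$ in some coordinate, unless they lie on the same top segment. On a top segment, a backward move between two such sites costs at least $c(-u)>\rho$. A forward move that skips a tube site costs at least $2>\rho$. Consequently:

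- a move of cost at most $\rho$ stays at a site, stays within a node, or advances one step along a connection;
- every connection can be traversed, and any two sites of a node can be joined, by moves of cost at most 1.

*The distribution.* Give each site of a vertex tube probability $\lambda/n$, and the site of the shared tube probability $\lceil0.15\gamma m\rceil/n$. Divide the remaining probability equally among the node sites. Take $n$ to be a sufficiently large polynomial in $m$.

The total expected occupancy $z$ of the tube sites does not depend on $n$. The usual Poisson approximation to the binomial shows that their joint occupancies are within total variation distance $z^2/n=o(1)$ of independent Poisson variables.

Let $b_v$ be the least occupancy in the tube of $v$, and let $g_0$ be the occupancy of the shared tube. By Lemma 11 and Chebyshev's inequality, with probability $1-o(1)$,

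$$b_v\ge1\ \text{ for all } v,\qquad E:=\sum_v|b_v-b|\le\frac{\gamma m}{20},\qquad \frac{\gamma m}{10}\le g_0\le\frac{\gamma m}{5}. \tag{7}$$

By the choice of $n$, we may also assume that the occupancy of every node site exceeds any polynomial in $m$ fixed in advance.

*If $J$ is Hamiltonian, the optimum is at most 1.* Follow a Hamiltonian cycle of $J$. At vertex $v$, travel from $I_v$ to $O_v$ exactly $b$ times, returning through each of the $b-1$ return nodes once. Make $\min\{b,b_v\}$ of these trips through the tube of $v$, and the others through the shared tube. At one vertex, add one more round through a return node and the shared tube, so that this tube is certainly visited.

The shared tube is used at most $E+1\le g_0$ times. Extend the walk inside the nodes to cover all their sites. Its length is polynomial in $m$ and independent of $n$. Thus every site is visited at least once, and at most as often as it has cities.

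Use a different city at each visit, and collect the remaining cities at zero cost. This gives a tour of bottleneck cost at most 1.

*If there is a tour of bottleneck cost at most $\rho$, then $J$ has a partition into fewer than $\gamma m$ paths.* Such a tour induces a closed walk in the network. Suppose that it uses the shared tube $g$ times, so that $1\le g\le g_0$. Let $t_v$ count its moves $S'\to O_v$, and let $x_v$ count its departures from $O_v$ along graph connections.

The walk uses the tube of $v$ at most $b_v$ times, and it enters every return node. Flow conservation at $O_v$ gives

$$x_v+b-1\le b_v+t_v.$$

Since $\sum_vt_v=g$, we obtain $\sum_vx_v\le m+g+E$.

Cut the walk at its passages through the shared tube. The pieces project to $g$ walks in $J$ that cover all vertices and have $g+\sum_vx_v$ vertex occurrences in total. Delete all but one occurrence of each vertex. There are at most $2g+E$ deletions, each increasing the number of walks by at most one. By (7), what remains is a partition into at most

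$$3g+E\le\frac{13}{20}\gamma m$$

paths.

To distinguish the two cases for $J$, sample the instance and run the assumed algorithm for $T(n)$ steps. Accept if it returns a tour of bottleneck cost at most $\rho$. The answer is correct with probability at least $3/4-o(1)$, and $n=m^{O(1)}$. □

Combining Corollary 10 and Theorem 12 gives the exact threshold.

**Corollary 13.** *Assume that NP does not have bounded-error randomized quasi-polynomial time algorithms. For every fixed norm on $\mathbb R^d$ with $d\ge3$ and asymmetry factor $\beta\in[1,2]$, the least ratio achievable in quasi-polynomial time, with high probability for all distributions in Model I, is exactly $\beta$.*

## 5. Conclusions and discussion

We showed that independence of the cities suffices to solve the symmetric BTSP exactly in quasi-polynomial time, with high probability, in spaces of bounded doubling dimension. No assumption on a density or on the shape of the support is needed. In dimension at least three, any asymmetry in the norm restores NP-hardness, and for $\beta\le2$ the approximation threshold equals the asymmetry factor.

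The proofs also show where the difference arises. In the symmetric case, a cluster needs only a bounded number of tour edges to other clusters, so only small separators matter, and random instances have few of them. In the asymmetric case, one-way moves can force many passages through the same location, and these capacity constraints survive sampling.

Several questions remain open. We do not know whether the running time in Theorem 9 can be made polynomial. The threshold for asymmetric norms is not determined in the plane or for $\beta>2$. Finally, the distributions in Theorem 12 are specially constructed, so the theorem makes no claim about the uniformly generated benchmark instances of [16].
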